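# On Abrams' theorem and convex sets without asymptotes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a matrix, and let $K$ be a convex set meeting the range of $A$. Generalizing Abrams' theorem, Ujvári showed that if $K$ is a polyhedron and $C_1$ is convex, then $AC_1+K$ is closed exactly when $C_1+A^{-1}(K)$ is closed. We prove this for every closed convex set $K$ without flat asymptotes, for instance for the solution set of finitely many convex polynomial inequalities. No other convex set containing the origin has the property for all $A$. We also settle Ujvári's open problem on nonconvex sets. For a polyhedron $K$, the equivalence holds with arbitrary sets in place of $C_1$ if and only if the intersection of $K$ with the range of $A$ is a Minkowski summand of $K$.

**Mathematics Subject Classifications (2020).** 90C46, 90C25, 52A20.

## 1 Introduction

Many duality theorems of convex programming require some sum of sets to be closed. For a matrix $A\in\mathbb R^{m\times n}$ and sets $S_1\subseteq\mathbb R^n$, $K\subseteq\mathbb R^m$, two such sums are

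$$AS_1+K\qquad\text{and}\qquad S_1+A^{-1}(K),\tag{1}$$

where $A^{-1}(K):=\{x:Ax\in K\}$. We ask when one of them is closed exactly if the other is. Some notation is needed before we recall what is known.

We write $\operatorname{cl}$ for the closure, $\operatorname{ri}$ for the relative interior, and $R^*:=\{a:a^Tx\ge0\ (x\in R)\}$ for the dual of a cone $R$. The *recession cone*, *lineality space* and *barrier cone* of a nonempty convex set $C$ are

$$\operatorname{rec}C:=\{z:C+\lambda z\subseteq C\ (\lambda\ge0)\},\qquad \operatorname{lin}C:=\operatorname{rec}C\cap(-\operatorname{rec}C),$$

$$\operatorname{bar}C:=\{a:\inf\nolimits_{x\in C}a^Tx>-\infty\}.$$

The following facts from [11] are used freely. The barrier cone of a sum is the intersection of the barrier cones. If $C$ is closed, then $\operatorname{rec}C=(\operatorname{bar}C)^*$, and this cone is $\{0\}$ only for compact $C$. For closed convex sets, $\operatorname{rec}$ commutes with nonempty intersections and nonempty linear inverse images.

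The starting point is the following result, see [2].

**THEOREM 1.1.** (Abrams) *For any set $S_1$, closedness of $AS_1$ is equivalent to closedness of $S_1+\ker A$.*

Suppose that $A^{-1}(K)\neq\emptyset$. We call $(A,K)$ an *Abrams pair* if, for every convex $S_1$, the sets in (1) are both closed or both nonclosed. We call it a *strong Abrams pair* if this holds for every set $S_1$. In these terms the main theorem of [13] (Theorem 4.3 there) reads as follows.

**THEOREM 1.2.** (Ujvári) *If $K$ is a polyhedron and $A^{-1}(K)\ne\emptyset$, then $(A,K)$ is an Abrams pair.*

The nonemptiness assumption is tacit in [13]. It is needed, because otherwise the second set in (1) is empty for every $S_1$. Ujvári showed that the theorem fails for the positive semidefinite cone, and asked whether polyhedra always give strong Abrams pairs.

Our extension concerns the convex sets without asymptotes, studied by Klee [6] and by Martínez-Legaz, Noll and Sosa [7]. Other closedness conditions for images and sums were given by Pataki [9] for cones, and by Soltan [12] in terms of asymptotic planes. We are not aware of an earlier extension of Theorem 1.2 to this class, or of an earlier answer to Ujvári's question.

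Section 2 collects the lemmas on sets without asymptotes. In Section 3 we show that, when such a set is added to an arbitrary convex set, only its barrier cone matters for the closedness of the sum. Section 4 contains the main result, Theorem 4.1: in Theorem 1.2 the polyhedron may be replaced by any closed convex set without asymptotes, and among convex sets containing the origin these are the only ones that work for all $A$. That section also treats a fixed matrix, for two classes of sets, and the accompanying formula for recession cones. In Section 5 we answer Ujvári's question in the negative and determine all strong Abrams pairs with polyhedral $K$. We also list the convex sets containing the origin that form a strong Abrams pair with every matrix.

## 2 Convex sets without asymptotes

This section introduces the class of sets and provides two tools, one on sections and one on sums.

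A *flat asymptote* of $K$ is an affine subspace that is disjoint from $K$ and has distance zero from it. For a subspace $M$, no translate of $M$ is a flat asymptote of $K$ exactly when $K+M$ is closed.

Accordingly, for a subspace $L\subseteq\mathbb R^d$, we say that a nonempty convex set $K\subseteq\mathbb R^d$ is *without asymptotes along $L$* if $K+M$ is closed for every subspace $M\subseteq L$. Such a set is closed (take $M=\{0\}$). By Theorem 1.1, the condition means that $TK$ is closed for every linear map $T$ with $\ker T\subseteq L$. For $L=\mathbb R^d$ we simply say that $K$ is *without asymptotes*.

Polyhedra, compact convex sets and their sums are without asymptotes. So are the nonempty solution sets of finitely many convex polynomial inequalities, and the class is stable under nonempty finite intersections; see [1], [6] and [7, Section 3]. The cones in the class are described in [8]:

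**LEMMA 2.1.** (Mirkil) *A convex cone without asymptotes is polyhedral.*

The next lemma implies that parallel sections of a set without asymptotes share their barrier cone. The first assertion of part b) is a variant of Klee's theorem on intersections [6].

**LEMMA 2.2.** *Let $K$ be convex, let $L$ be a subspace, and let $K':=K\cap(y+L)$ be nonempty.*

*a) If $a\in\operatorname{bar}K'$ and $K+(L\cap a^\perp)$ is closed, then $a\in\operatorname{bar}K+L^\perp$.*

*b) If $K$ is without asymptotes along $L$, then $K'$ is without asymptotes, and $\operatorname{bar}K'=\operatorname{bar}K+L^\perp$.*

**Proof.** Let $\pi$ be the orthogonal projection onto $L^\perp$.

a) By Theorem 1.1, the convex set $\{(\pi k,a^Tk):k\in K\}$ is closed. If $\alpha<\inf_{k\in K'}a^Tk$, this set does not contain $(\pi y,\alpha)$. Separation gives $u\in L^\perp$ and $\tau\in\mathbb R$ with

$$u^Tk+\tau a^Tk>u^Ty+\tau\alpha\qquad(k\in K).$$

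For $k\in K'$ this says $\tau(a^Tk-\alpha)>0$. Hence $\tau>0$, and $a+u/\tau\in\operatorname{bar}K$.

b) For any linear map $T$, the kernel of $x\mapsto(\pi x,Tx)$ lies in $L$, so the image of $K$ under this map is closed. Its slice over $\pi y$ is $TK'$, which is therefore closed. In the formula for $\operatorname{bar}K'$, the inclusion $\subseteq$ follows from a). The reverse inclusion holds because the functionals in $L^\perp$ are constant on $K'$. $\square$

Call a vector $a$ *coercive* on a nonempty closed convex set $D$ if $a^Tr>0$ for all $r\in\operatorname{rec}D\setminus\{0\}$. The sets $\{x\in D:a^Tx\le\alpha\}$ are then compact, so $a^Tx$ attains its minimum on $D$. If $\operatorname{rec}D$ is pointed, every subspace containing $\operatorname{rec}D$ contains a coercive vector. This vector can be taken nonzero when the subspace is nonzero.

The second tool is a relative of the classical closedness criterion [11, Theorem 20.3].

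**LEMMA 2.3.** *Let $D$ be a nonempty closed convex subset of a subspace $L$, and let $K$ be a nonempty convex set. If $K+\operatorname{lin}D$ is closed and $\operatorname{bar}D\subseteq\operatorname{bar}K+L^\perp$, then $D+K$ is closed.*

**Proof.** Put $M:=\operatorname{lin}D$ and $D':=D\cap M^\perp$. Then $D=D'+M$, and $\operatorname{rec}D'$ is pointed. Choose $a\in M^\perp$ coercive on $D'$; it belongs to $\operatorname{bar}D$. Adding a vector of $L^\perp$ to $a$ does not change its values on $L$, so we may also assume $a\in\operatorname{bar}K$.

Let $d_i+k_i\to z$, where $d_i\in D'$ and $k_i\in K+M$. The numbers $a^Tk_i$ are bounded below, so the numbers $a^Td_i$ are bounded above. Along a subsequence, therefore, $d_i\to d\in D'$. Since $K+M$ is closed, $z-d\in K+M$. Thus $z\in D+K$. $\square$

## 3 Adding a convex set without asymptotes

In [13, Theorem 3.1] it is shown that a convex set is closed if its sum with a polytope is closed. This allows a polyhedron to be replaced by its recession cone, which is the key step towards Theorem 1.2. For sets without asymptotes that step fails. If $K=\{x\in\mathbb R^2:x_2\ge x_1^2\}$ and $C=\{x:x_1>0\}$, then $C+K=\mathbb R^2$, whereas $C+\operatorname{rec}K=C$ is not closed. We therefore compare two sets without asymptotes directly.

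The comparison rests on a cancellation law. Such laws go back to Rådström [10]. See [4] for Robinson's version for unbounded closed sets, and [7, Lemma 2] for cancelling a compact set against a nonclosed convex set. The induction on the dimension below follows the pattern of [3, Proposition 2.16]. Lemma 2.2 is what preserves our hypotheses during the induction.

**LEMMA 3.1.** *Let $K_0,K_1\subseteq\mathbb R^d$ be convex sets without asymptotes such that $\operatorname{bar}K_1\subseteq\operatorname{bar}K_0$, and let $C\subseteq\mathbb R^d$ be convex. Then*

$$z+K_0\subseteq C+K_1+K_0\quad\text{implies}\quad z\in C+K_1.$$

**Proof.** The inclusion forces $C\ne\emptyset$, which settles the case $d=0$. Let $d\ge1$. Translating $C$, we may assume $z=0$.

Suppose that $0\notin C+K_1$. Then there is a vector $a\neq0$ with $a^Tx\ge0$ on $C+K_1$. It lies in $\operatorname{bar}K_1$, hence also in $\operatorname{bar}K_0$. The sets $a^TK_j$ are closed, so $a^Tx$ attains its minimum on $K_j$ at a point $k_j$ $(j=0,1)$.

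Replace $K_0,K_1,C$ by $K_0-k_0$, $K_1-k_1$, $C+k_1$. This preserves the hypotheses and the set $C+K_1$, and makes $a^Tx$ nonnegative on each of the three sets. With $H:=a^\perp$ it follows that

$$K_0\cap H\subseteq(C\cap H)+(K_1\cap H)+(K_0\cap H).$$

Both sets $K_j\cap H$ contain the origin. By Lemma 2.2 b) they are without asymptotes, and

$$\operatorname{bar}(K_1\cap H)=\operatorname{bar}K_1+\mathbb Ra\subseteq\operatorname{bar}K_0+\mathbb Ra=\operatorname{bar}(K_0\cap H).$$

The induction hypothesis, applied in $H$, gives $0\in(C\cap H)+(K_1\cap H)$. This is a contradiction. $\square$

**THEOREM 3.1.** *Let $L\subseteq\mathbb R^d$ be a subspace. Let $K_0\subseteq L$ be a convex set without asymptotes, and let $K\subseteq\mathbb R^d$ be a convex set without asymptotes along $L$. Suppose that $\operatorname{bar}K_0=\operatorname{bar}K+L^\perp$. If $C\subseteq L$ is convex and $C+K_0$ is closed, then $C+K$ is closed.*

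**Proof.** We may assume $C\ne\emptyset$. The closed convex set $D:=C+K_0\subseteq L$ satisfies $\operatorname{lin}D\subseteq L$ and $\operatorname{bar}D\subseteq\operatorname{bar}K_0$. By Lemma 2.3, $D+K$ is closed. Hence, for $z\in\operatorname{cl}(C+K)$,

$$z+K_0\subseteq\operatorname{cl}(D+K)=C+K+K_0.$$

Since $C$ and $K_0$ lie in $L$, only points of $K_1:=K\cap(z+L)$ can occur in such a representation of a point of $z+K_0$. So $K_1\ne\emptyset$, and $z+K_0\subseteq C+K_1+K_0$.

By Lemma 2.2 b), $K_1$ is without asymptotes and $\operatorname{bar}K_1=\operatorname{bar}K_0$. Lemma 3.1 now gives $z\in C+K_1\subseteq C+K$. $\square$

**THEOREM 3.2.** *For convex sets $K_0,K_1\subseteq\mathbb R^d$ without asymptotes, the following are equivalent:*

*a) $\operatorname{bar}K_0=\operatorname{bar}K_1$;*

*b) for every convex set $C$, the sum $C+K_0$ is closed if and only if $C+K_1$ is closed.*

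**Proof.** If a) holds, apply Theorem 3.1 with $L=\mathbb R^d$ in both directions. If a) fails, let, say, $a\in\operatorname{bar}K_0\setminus\operatorname{bar}K_1$, and put $C:=\{x:a^Tx>0\}$. Then $C+K_1=\mathbb R^d$, while $C+K_0$ is an open halfspace. $\square$

Theorem 3.1 of [13] is the case of a polytope and a point.

## 4 Generalizations of Abrams' theorem for convex sets

We now return to the sets (1). From here on, $A\in\mathbb R^{m\times n}$, $K\subseteq\mathbb R^m$ is convex, and

$$L:=A\mathbb R^n,\qquad K_0:=K\cap L.$$

For any set $S_1\subseteq\mathbb R^n$ we have

$$S_1+A^{-1}(K)=A^{-1}(AS_1+K)=A^{-1}(AS_1+K_0).\tag{2}$$

By the first equation, closedness of $AS_1+K$ always implies that of $S_1+A^{-1}(K)$. The map $A:\mathbb R^n\to L$ has a linear right inverse. So, by the second equation, $S_1+A^{-1}(K)$ is closed exactly when $AS_1+K_0$ is closed. (These two remarks are essentially Theorem 4.1 of [13].)

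Every subset of $L$ is the image of its inverse image. Thus, if $K_0\neq\emptyset$, then $(A,K)$ is an Abrams pair if and only if

$$S+K_0\text{ is closed}\ \Longrightarrow\ S+K\text{ is closed}\tag{3}$$

holds for every convex $S\subseteq L$. It is a strong Abrams pair if and only if (3) holds for every $S\subseteq L$.

**THEOREM 4.1.** *a) Let $K$ be a convex set without asymptotes along $A\mathbb R^n$, and let $A^{-1}(K)\ne\emptyset$. Then, for every convex set $C_1\subseteq\mathbb R^n$,*

$$AC_1+K\text{ is closed}\iff C_1+A^{-1}(K)\text{ is closed}.$$

*b) A convex set $K\subseteq\mathbb R^m$ containing the origin forms an Abrams pair with every matrix having $m$ rows if and only if it is without asymptotes.*

**Proof.** a) By Lemma 2.2 b), $K_0$ is without asymptotes and $\operatorname{bar}K_0=\operatorname{bar}K+L^\perp$. Theorem 3.1 gives (3) for every convex $S\subseteq L$.

b) Sufficiency follows from a). For necessity, note that every subspace $L$ is the range of a matrix, and that $L+K_0=L$ is closed. By (3), $L+K$ is closed. $\square$

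Part a) applies to translates of $K$ as well. So, for such $K$ and convex $C_1$, if $C_1+\{x:Ax+b\in K\}$ is nonempty and closed for one vector $b$, then it is closed for all $b$.

A set with asymptotes may still form an Abrams pair with a particular matrix, for example with a surjective one. The next theorem gives exact conditions for a fixed matrix in two cases. The second case includes all closed convex cones $K$.

**THEOREM 4.2.** *Let $K$ be closed and convex, and let $K_0\ne\emptyset$.*

*a) Suppose that $K_0$ is without asymptotes. Then $(A,K)$ is an Abrams pair if and only if $K$ is without asymptotes along $L$.*

*b) Suppose that $K_0=E+R$, where $E$ is compact and convex and $R$ is a closed convex cone. Then $(A,K)$ is an Abrams pair if and only if $K+\operatorname{cl}(R+M)$ is closed for every subspace $M\subseteq L$.*

**Proof.** a) Sufficiency is Theorem 4.1 a). For necessity, apply (3) to the subspaces of $L$.

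b) We have $R=\operatorname{rec}K_0=L\cap\operatorname{rec}K$. Write $R_M:=\operatorname{cl}(R+M)$. For convex $S$, Theorem 3.2 applied to $E$ and $\{0\}$ shows that $S+K_0$ is closed exactly when $S+R$ is closed. Necessity follows by taking $S=R_M$ in (3).

For sufficiency, let $S\subseteq L$ be nonempty and convex, and suppose that $D:=S+R$ is closed. Put $M:=\operatorname{lin}D$. Since $R\subseteq\operatorname{rec}K$ and $R_M\subseteq\operatorname{rec}D$,

$$S+K=D+(K+R_M).$$

The set $K+R_M$ is closed and invariant under translations by $M$. By Lemma 2.3, it remains to check that $\operatorname{bar}D\subseteq\operatorname{bar}(K+R_M)+L^\perp$.

Let $a\in\operatorname{bar}D$ and $N:=L\cap a^\perp$. Then $a^Tx\ge0$ on $R_M$, hence on $R$ and on $R_N$. The set $K+R_N$ is closed and invariant under translations by $N$. Moreover, $a^Tx$ is bounded below on $(K+R_N)\cap L=E+R_N$. Lemma 2.2 a) gives $u\in L^\perp$ with

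$$a+u\in\operatorname{bar}(K+R_N)\subseteq\operatorname{bar}K.$$

As $a+u$ is nonnegative on $R_M$, it belongs to $\operatorname{bar}(K+R_M)$. $\square$

Theorem 4.4 of [13] adds a statement on recession cones to Theorem 1.2. The sets for which that statement holds can also be determined.

**THEOREM 4.3.** *Let $K\subseteq\mathbb R^m$ be a closed convex set containing the origin. Consider the statements*

*a) $AC_1+K$ is closed, and its recession cone is $A\operatorname{rec}C_1+\operatorname{rec}K$;*

*b) $C_1+A^{-1}(K)$ is closed, and its recession cone is $\operatorname{rec}C_1+A^{-1}(\operatorname{rec}K)$.*

*They are equivalent for every matrix $A$ with $m$ rows and every nonempty closed convex $C_1$ if and only if $K$ is without asymptotes and $\operatorname{bar}K$ is polyhedral.*

**Proof.** Put $R:=\operatorname{rec}K$.

Suppose that a) and b) are always equivalent. Statement b) holds for $C_1=\mathbb R^n$. Hence, for every subspace $L$, the set $L+K$ is closed and has recession cone $L+R$. In particular $L+R$ is closed. So $K$ and $R$ are without asymptotes, and $R$ is polyhedral by Lemma 2.1. For $0\neq a\in R^*$ we have

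$$-a\notin a^\perp+R=\operatorname{rec}(a^\perp+K),$$

so the interval $a^TK$ is bounded below. Therefore $\operatorname{bar}K=R^*$, which is polyhedral.

Conversely, let $K$ be without asymptotes, with polyhedral barrier cone. Then $R$ is polyhedral and $\operatorname{bar}K=R^*$. By Theorem 4.1 we may assume that both sums are closed. Put

$$W:=\operatorname{rec}(AC_1+K),\qquad V:=A\operatorname{rec}C_1+R.$$

Statement a) says that $W=V$. By (2), statement b) says that $W\cap L=V\cap L$. Since $V=(V\cap L)+R$, it suffices to prove that $W=(W\cap L)+R$.

The closed set $AC_1+K_0=(AC_1+K)\cap L$ has recession cone $W\cap L$. By Lemma 2.2 b), its barrier cone is

$$B:=\operatorname{bar}(AC_1)\cap(R^*+L^\perp).$$

The set $\operatorname{ri}B$ is invariant under translations by $L^\perp$ and lies in $R^*+L^\perp$, so it meets $R^*$. Joining a common point to the points of $(\operatorname{cl}B)\cap R^*$ by segments, we get $\operatorname{cl}(B\cap R^*)=(\operatorname{cl}B)\cap R^*$. As $B\cap R^*=\operatorname{bar}(AC_1+K)$, this means

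$$W^*=(W\cap L)^*\cap R^*=((W\cap L)+R)^*.$$

Finally, $(W\cap L)+(R\cap L)=W\cap L$ is closed. By Theorem 4.1 for the pair $(A,R)$, in the form (3), the cone $(W\cap L)+R$ is closed. Taking dual cones completes the proof. $\square$

## 5 Generalizations of Abrams' theorem for arbitrary sets

This section deals with the open problem of [13]. The answer is negative already in the plane, and even for a closed set $S_1$. Let

$$A(x_1,x_2):=(x_1,0),\qquad S_1:=\{x:x_1x_2=1\},$$

and let $K$ be the triangle with vertices $(\pm1,0)$ and $(0,1)$. Then $A^{-1}(K)=[-1,1]\times\mathbb R$, so $S_1+A^{-1}(K)=\mathbb R^2$. But $AS_1+K$ contains the point $(t,1)$ exactly when $t\ne0$, so it is not closed.

The reason is that no translate of the base of the triangle covers the apex while staying inside the triangle. Call $K_0$ a *summand* of $K$ if $K=Q+K_0$ for some set $Q$. The same obstruction is present for all closed convex sets.

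**THEOREM 5.1.** *If $K$ is closed and convex and $(A,K)$ is a strong Abrams pair, then $K_0$ is a summand of $K$.*

**Proof.** Let $N:=\operatorname{lin}K_0$. Each of $K$, $K_0$, $L$ is the orthogonal sum of $N$ and its own intersection with $N^\perp$. Property (3) passes to these intersections, and the conclusion passes back from them. So we may assume that $R:=\operatorname{rec}K_0=L\cap\operatorname{rec}K$ is pointed. We may also assume $L\neq\{0\}$, since otherwise $K_0=\{0\}$.

Consider the closed convex set

$$Q:=\{q:q+K_0\subseteq K\}=\bigcap_{k\in K_0}(K-k).$$

Suppose that there is a point $p\in K\setminus(Q+K_0)$. We construct a set violating (3). Put $F:=p+L$ and $G:=(Q\cap F)+K_0$, so that $G\subseteq K\cap F$.

First we find a vector $a\in L\setminus\{0\}$ such that

$$a^Tr>0\quad(r\in R\setminus\{0\}),\qquad a^Tx>a^Tp\quad(x\in G).\tag{4}$$

Choose $a_0\in L\setminus\{0\}$ with the first property. If $G=\emptyset$, take $a=a_0$. Otherwise $Q\cap F$ and $K_0$ both have the pointed recession cone $R$, so $G$ is closed by [11, Corollary 9.1.2]. Since $p\notin G$, there is $w\in L$ with $\inf_{x\in G}w^Tx>w^Tp$. This $w$ is nonnegative on $R$, because $G+R=G$. The vector $a_0$ is coercive on $K\cap F$, so $a_0^Tx$ is bounded below on $G$. Hence $a=w+\varepsilon a_0$ satisfies (4) for small $\varepsilon>0$.

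Let $k_0$ minimize $a^Tx$ on $K_0$, and put

$$H:=\{x\in F:a^Tx\le a^Tp\},\qquad Y:=H\cap K.$$

Then $H-K_0=H-k_0$. By (4), the set $Y$ is compact, and $H-k_0$ is disjoint from $Q$. Also $p\in Y$.

For each $y\in Y$ we have $y-k_0\notin Q$, so there is $k\in K_0$ with $y-k_0+k\notin K$. As $K$ is closed, the same $k$ works on a neighbourhood of $y$. Thus $Y$ is a union of compact sets $Y_1,\dots,Y_t$, with points $k_1,\dots,k_t\in K_0$, such that the compact set

$$Z:=\bigcup_{j=1}^t(Y_j-k_0+k_j)\subseteq F$$

is disjoint from $K$. By construction, $Y-k_0\subseteq Z-K_0$.

Now let $T:=(H\setminus K)\cup Z$ and $S:=p-T\subseteq L$. We have

$$T-K_0=(H-k_0)\cup(Z-K_0).$$

Indeed, $\subseteq$ follows from $H-K_0=H-k_0$, and $\supseteq$ follows from $H=(H\setminus K)\cup Y$ and $Y-k_0\subseteq Z-K_0$. The right-hand side is closed, so $S+K_0=p-(T-K_0)$ is closed.

On the other hand, $p\notin S+K$, because $T\cap K=\emptyset$. The set $H$ is connected and unbounded, while $Y$ is nonempty and compact. So some $y\in Y$ is the limit of points $x_i\in H\setminus K$. The points $p-x_i+y$ lie in $S+K$ and tend to $p$. Hence $S+K$ is not closed, contrary to (3). $\square$

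For the converse we use Hoffman's error bound [5]: for every matrix $B$ there is a constant $\gamma$ such that the distance of any $x$ from the cone $\{r:Br\ge0\}$ is at most $\gamma$ times the norm of the negative part of $Bx$.

**THEOREM 5.2.** *Let $K$ be closed and convex. Suppose that $K_0$ is nonempty, is without asymptotes, and has a polyhedral barrier cone. Then the following are equivalent:*

*a) $(A,K)$ is a strong Abrams pair;*

*b) $K$ is without asymptotes along $L$, and $K_0$ is a summand of $K$.*

*In particular, a polyhedron $K$ meeting $A\mathbb R^n$ forms a strong Abrams pair with $A$ if and only if $K\cap A\mathbb R^n$ is a summand of $K$.*

**Proof.** Theorems 4.2 a) and 5.1 show that a) implies b).

Assume b), and let $K=Q+K_0$. By Lemma 2.2 b), each of the finitely many generators of $\operatorname{bar}K_0$ differs from a vector of $\operatorname{bar}K$ by a vector of $L^\perp$. So there are $f_1,\dots,f_t\in\operatorname{bar}K$ with

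$$R:=\operatorname{rec}K_0=\{r:\pi r=0,\ f_j^Tr\ge0\ (j=1,\dots,t)\},$$

where $\pi$ is the orthogonal projection onto $L^\perp$.

Let $S\subseteq L$ be such that $S+K_0$ is closed, and let $s_i+k_i\to z$, where $s_i\in S$ and $k_i\in K$. Then $\pi k_i\to\pi z$, and each sequence $f_j^Tk_i$ is bounded below. Passing to a subsequence, we may assume that $f_j^Tk_i$ converges for $j$ in an index set $J$, and tends to $+\infty$ for $j\notin J$.

The kernel of the map $Tx:=(\pi x,(f_j^Tx)_{j\in J})$ lies in $L$, so $TK$ is closed. Hence $T(k_i-k)\to0$ for some $k\in K$. For $j\notin J$, the numbers $f_j^T(k_i-k)$ are eventually positive. Hoffman's bound now gives $r_i\in R$ with $k_i-k-r_i\to0$.

Write $k=q+k'$ with $q\in Q$ and $k'\in K_0$. The points $s_i+k'+r_i$ belong to the closed set $S+K_0$ and tend to $z-q$. Therefore $z\in S+K_0+q\subseteq S+K$, which proves (3). $\square$

Finally, we determine the sets that work for all matrices.

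**THEOREM 5.3.** *A convex set $K\subseteq\mathbb R^m$ containing the origin forms a strong Abrams pair with every matrix having $m$ rows if and only if one of the following holds:*

*a) $K$ is a polyhedral cone;*

*b) $K$ is the sum of a subspace and a closed segment or closed halfline.*

**Proof.** The sets in a) and b) are polyhedra, so for sufficiency we check the summand condition of Theorem 5.2. In case a), $K=K+K_0$. In case b), write $K=\{x\in V:a^Tx\in I\}$ with a subspace $V$ and a closed interval $I$ containing $0$. If $a^Tx$ vanishes on $L\cap V$, then again $K=K+K_0$. Otherwise $a^TK_0=I$, and $K=(V\cap a^\perp)+K_0$.

For necessity, note that $K$ is without asymptotes by Theorem 4.1 b), and in particular closed. If $K$ is a cone, then a) holds by Lemma 2.1. Otherwise the set $K':=K\cap(\operatorname{lin}K)^\perp$ is not a cone and contains no line. If $\dim K'=1$, then b) holds. It remains to exclude $\dim K'\ge2$.

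In that case choose a two-dimensional subspace $V$ spanned by two points of $K'$, one of them outside $\operatorname{rec}K'$. The set $G:=K\cap V$ is two-dimensional, its recession cone $R$ is pointed, and $R\subsetneq G$.

We claim that $G\not\subseteq R\cup(-R)$. Otherwise the connected set $G\setminus\{0\}$ would lie in $R$ or in $-R$. The first case contradicts $R\subsetneq G$. The second gives $R\subseteq-R$, so that $R=\{0\}$ and $G=\{0\}$, again a contradiction. Hence

$$U:=(\operatorname{ri}G)\setminus(R\cup(-R))$$

is a nonempty open subset of $V$.

Let $u\in U$. Theorem 5.1 with $L=\mathbb Ru$ shows that every point of $G$ lies on a nondegenerate segment in $G$ parallel to $u$. The convex set $R\setminus\{0\}$ misses the line $\mathbb Ru$, so some nonzero $a\in V$ orthogonal to $u$ is coercive on $G$. At a minimizer of $a^Tx$ on $G$, the segment parallel to $u$ lies in the relative boundary of $G$.

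Thus the boundary of the planar convex set $G$ contains segments in uncountably many directions. Their relative interiors are pairwise disjoint, nonempty and open in the boundary. This is impossible in a separable metric space. $\square$

**Conclusion.** Ujvári's generalization of Abrams' theorem remains true when the polyhedron is replaced by a convex set without asymptotes that meets the range of the matrix. Among convex sets containing the origin, no larger class works for all matrices. For a polyhedron meeting the range, the convexity of the other set can be dropped exactly under the summand condition of Theorem 5.2. For a fixed matrix, the criteria of Theorems 4.2 and 5.2 need assumptions on the section $K\cap A\mathbb R^n$; we do not give a criterion for an arbitrary closed convex section.
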